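# Worst-case pattern lengths for extreme value novelty detection with Gaussian kernel densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A point pattern of length $k$ can be tested for novelty by comparing its largest values of $-\log p$ with an extreme value limit, where $p$ is the density of the normal class. In practice $p$ is often a Gaussian kernel density estimate with $n$ centres.

This article asks how long a pattern drawn from $p$ must be before the limit reaches a small fixed accuracy, in the worst case over centres and bandwidth. The answer is $\exp(\Theta(n^2))$ in the plane and $\exp(\Theta(n^{4/3}))$ in three dimensions. On the line no length suffices, even for two centres. The lower bounds persist when the best-fitting generalized Pareto distribution replaces the limit. In dimensions above three, stretched-exponential upper and lower bounds are obtained whose exponents do not match.

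The error comes from gaps between clusters that close as the density threshold falls. Its size is controlled by counting nearly tangent pairs in a union of balls.

**Keywords:** Novelty detection; extreme value theory; kernel density estimation; lower bounds; incidence geometry

## 1. Introduction

One-class classification decides whether new data are compatible with a model of normal behaviour. For a point pattern $S=\{x_1,\dots,x_k\}\subset\mathbb R^d$, Luca et al. (2016) base this decision on the number, mean and maximum of the exceedances of $-\log p(x_i)$ over a high threshold. They derive the joint limit of these features as $k\to\infty$, assuming that the excesses are asymptotically exponential. They apply it with $k=20$ and Gaussian kernel density estimates, to simulated data in dimension two and accelerometer data in dimension three.

The limit does not depend on $p$. A natural strengthening would therefore be a finite-sample guarantee that depends on the estimate only through the dimension and the number $n$ of training points.

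This article determines how strong such a guarantee can be in dimensions one to three, for patterns drawn from the estimate itself. For small fixed accuracy and large $n$, the worst-case length required is as follows.

| Dimension | Required pattern length |
|---|---|
| $d=1$ | no finite length |
| $d=2$ | $\exp(\Theta(n^2))$ |
| $d=3$ | $\exp(\Theta(n^{4/3}))$ |
| $d\ge4$ | between $\exp(cn^{4/\lceil 3(d-1)/2\rceil})$ and $\exp(Cn^{4/(d-1)})$ |

Section 2 reviews earlier work and fixes notation. Section 3 states the results. Section 4 describes the extremal examples and the limitations of the analysis. Proofs are given in Appendix A.

## 2. Related work and EVT

We first discuss the closest results and then recall the extreme value theory (EVT) that is needed.

### 2.1 Related work

EVT was applied to novelty detection with Gaussian mixtures by Roberts (1999) and Clifton et al. (2011). More recently, Hyndman and Frazier (2026) give conditions for a generalized Pareto limit of $-\log p(X)$. Hyndman et al. (2026) combine such a fit with a kernel estimate, which they prove consistent.

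For a fixed distribution, convergence rates are well studied. Hall (1979) obtained the rate $1/\log k$ for normal maxima, and Padoan and Rizzelli (2023) treat excesses in total variation. These results do not control the dependence on the centres of a mixture. We know of no earlier bound that is uniform over them.

The low-density region of a kernel estimate resembles the complement of a union of balls. The surface area of such a union can jump as the radius grows, for instance when the centres fill two parallel segments (Rataj and Winter, 2009). Rataj and Winter (2023) characterize the radii at which the volume fails to be differentiable. Our question is a quantitative counterpart: how many centres are needed to imitate a jump?

Exact tangencies are related to bichromatic closest pairs (Edelsbrunner and Sharir, 1991). Bounds for exact incidences do not cover the approximate ones that arise here, for which Lemma 8 is proved.

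Several tools are borrowed:

- Stein's equation for the exponential law (Chatterjee et al., 2011).
- The expression of the Hessian of a log-density through a posterior covariance (Hatsell and Nolte, 1971).
- The replacement of a sum of exponentials by a randomly perturbed maximum (see Hazan and Jaakkola, 2012).
- The parametrization of monotone sets by Minty (1962).
- The counting argument of Kővári et al. (1954), applied to distances in space by Erdős (1960).

Our construction adapts the orthogonal circles of Lenz, also described by Erdős (1960).

### 2.2 Exceedances of a kernel density

Let $\mathcal K_{n,d}$ be the class of densities
$$p(x)=\frac1n\sum_{i=1}^n\varphi_\Sigma(x-a_i),$$
where $\varphi_\Sigma$ is a centred Gaussian density with arbitrary positive definite covariance. The centres $a_i\in\mathbb R^d$ need not be distinct.

Let $X\sim p$ and $Z=-\log p(X)$. Define $c_k$ by $P(Z>c_k)=1/k$. Let $Y_k$ have the law of $Z-c_k$ given $Z>c_k$, and put $d_k=EY_k$.

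Fix $u\ge0$. Among $k$ independent copies of $Z$, let $N_k$, $V_k$ and $M_k$ be the number, mean and maximum of the excesses over $c_k+ud_k$, with $V_k=M_k=0$ if $N_k=0$. The limit of $(N_k,V_k/d_k,M_k/d_k)$ computed by Luca et al. (2016) is the law of the number, mean and maximum of a Poisson$(e^{-u})$ number of independent standard exponential variables.

We use two measures of error:
$$\varepsilon_k(p)=d_{\rm TV}\big(Y_k,\mathrm{Exp}(1)\big),\qquad 
\delta_k(p)=\inf_G\,\sup_{t\ge0}|P(Y_k>t)-G(t)|.$$
The infimum runs over all generalized Pareto survival functions $G(t)=(1+\xi t/\sigma)_+^{-1/\xi}$, with $\sigma>0$ and $\xi\in\mathbb R$, including the exponential case $\xi=0$. Clearly $\delta_k\le\varepsilon_k$.

Unless stated otherwise, constants depend only on $d$. This includes those implicit in $O$, $\lesssim$ and $\asymp$.

## 3. The length of a pattern of extremes

Section 3.1 gives densities for which the limit is inaccurate. Section 3.2 gives a guarantee for all of $\mathcal K_{n,d}$, and combines the two.

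### 3.1 Lower bounds

For $d\ge2$ put $\gamma_d=4/\lceil3(d-1)/2\rceil$, so that $\gamma_2=2$ and $\gamma_3=4/3$. The following theorem is proved in Appendix A.2.

**Theorem 1** *For each $d$ there are $c,\varepsilon_0,k_0>0$ such that the following hold for all $n\ge2$ and $k\ge k_0$.*

*(i) If $d=1$, or if $d\ge2$ and $\log k\le cn^{\gamma_d}$, then some $p\in\mathcal K_{n,d}$ has $\delta_k(p)\ge\varepsilon_0$.*

*(ii) If $d=2$, then some $p\in\mathcal K_{n,2}$ has $\varepsilon_k(p)\ge c\min\{1,n/\sqrt{\log k}\}$.*

The failure in (i) is visible in the features themselves. For $u=0$, the binomial formula gives
$$P(M_k\le t\mid N_k\ge1)=\Psi\big(P(Y_k>t)\big)+O(1/k),\qquad \Psi(s)=\frac{e^{-s}-e^{-1}}{1-e^{-1}}.$$
The limiting approximation with scale $\sigma$ is $\Psi(e^{-t/\sigma})$, and $|\Psi'|>1/2$ on $[0,1]$. Its uniform error is therefore at least $\varepsilon_0/2-O(1/k)$, whichever scale is used.

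### 3.2 Upper bounds

Define
$$\omega_d(n,r)=\begin{cases}n\,r^{-1},&d=2,\\ n^{1/3}r^{-1/2},&d=3,\\ n^{4/(d-1)}r^{-2},&d\ge4.\end{cases}$$
The next theorem is proved in Appendices A.3 and A.4.

**Theorem 2** *For each $d\ge2$ there are $C,k_0$ with the following property. If $k\ge k_0$ and $\omega:=\omega_d(n,\sqrt{\log k})\le1$, then every $p\in\mathcal K_{n,d}$ satisfies*
$$\varepsilon_k(p)+|d_k-1|\le C\omega .$$
*Moreover, for every $u\ge0$, the law of $(N_k,V_k/d_k,M_k/d_k)$ is within $C\omega$ of its limit in total variation.*

In the plane, the worst value of $\varepsilon_k$ is thus of exact order $\min\{1,n/\sqrt{\log k}\}$ for $n\ge2$ and large $k$.

Let $k_d(n,\varepsilon)$ be the least $k_*$ such that $\varepsilon_k(p)\le\varepsilon$ for all $k\ge k_*$ and all $p\in\mathcal K_{n,d}$. The two theorems immediately give the table in Section 1.

**Corollary 3** *Fix $d$ and $0<\varepsilon<\varepsilon_0$. Then $k_1(n,\varepsilon)=\infty$ for $n\ge2$. For large $n$, with constants that may also depend on $\varepsilon$,*
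$$\log k_2(n,\varepsilon)\asymp n^2,\qquad \log k_3(n,\varepsilon)\asymp n^{4/3},$$
*and $n^{\gamma_d}\lesssim\log k_d(n,\varepsilon)\lesssim n^{4/(d-1)}$ for $d\ge4$. The same statements hold if $k_d$ is defined with $\delta_k$ in place of $\varepsilon_k$.*

## 4. Examples and limitations

This section is informal and is not used in the proofs.

### 4.1 The extremal densities

Take unit bandwidth. The threshold contour lies at distance $r\approx\sqrt{2\log k}$ from the centres, and it moves by about $1/r$ when the threshold on $Z$ increases by one. The excess is nearly exponential unless the contour loses a fixed fraction of its area during that step.

Two balls that are about to touch lose an area of order one. On the line this is already a fixed fraction. In dimension $d$, about $r^{d-1}$ simultaneous contacts are needed. In the plane, planarity allows only $O(n)$ of them, which leads to $r\asymp n$.

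In space, take two short arcs at distance $2r$ that run in perpendicular directions and bend towards each other. With the correct curvature, $\sqrt r$ centres on each arc produce $r$ approximate contacts. Using $r$ copies gives $r^2$ contacts from $n\asymp r^{3/2}$ centres. Most of the work below goes into showing that no arrangement does better.

### 4.2 Limitations

The densities in Theorem 1 depend on $k$ and have well-separated clusters. They do not contradict the good fit that Luca et al. (2016) observe for a particular mixture, and we make no claim about typical training samples.

The pattern is drawn from $p$, so the error of estimating the true density is not covered. No numerical values are given for the constants.

## 5. Conclusion

For patterns drawn from a Gaussian kernel density estimate, the extreme value limit of the exceedance features is uniform over centres and bandwidth in every dimension $d\ge2$, but not on the line. For small fixed accuracy, the worst-case pattern length is $\exp(\Theta(n^2))$ in dimension two and $\exp(\Theta(n^{4/3}))$ in dimension three. Fitting the shape and scale of the excess distribution does not change these orders.

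Two questions remain open: the exponent for $d\ge4$, and the exact decay of the error beyond the critical length for $d=3$.

## Appendix A. Proofs

An affine change of variables shifts $Z$ by a constant, so we take $\Sigma=I$. The volume of a set $B$ is written $|B|$.

### A.1 An identity for the excesses

It is convenient to allow weights $w_i\ge1$ with sum $w$. Put
$$W(x)=-\log\sum_iw_ie^{-|x-a_i|^2/2},\qquad p=\frac{e^{-W}}{(2\pi)^{d/2}w}.$$
Then $Z$ and $W(X)$ differ by a constant. As $W$ is analytic and nonconstant, $W(X)$ has a density.

Let $\pi_i(x)=w_ie^{W(x)-|x-a_i|^2/2}$ be the posterior probabilities, and define
$$v=\sum_{i<j}\pi_i\pi_j|a_i-a_j|^2,\qquad H=\sum_i\pi_i\log\frac{w_i}{\pi_i}\in[0,\log w].$$
Differentiation gives $\nabla W=x-\sum_i\pi_ia_i$ and
$$\Delta W=d-v,\qquad |\nabla W|^2+v=\sum_i\pi_i|x-a_i|^2=2W+2H.\tag{1}$$

Let $\psi$ be locally Lipschitz with $|\psi(t)|+|\psi'(t)|=O(1+e^{t/2})$. The field $\psi(W-z)e^{-W}\nabla W$ has Gaussian decay, so its divergence integrates to zero. With $Y=W-z$, equation (1) turns this into
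$$\int e^{-W}\Big[2(\psi'-\psi)(Y)\,(W+H)-\psi'(Y)\,v+d\,\psi(Y)\Big]dx=0.\tag{2}$$

Write $E_z$ for expectation given $W(X)>z$, and put
$$U(z)=\int_{W>z}e^{z-W}dx,\qquad A(z)=|\{W\le z\}|.$$
Then
$$P(W(X)>z)=\frac{e^{-z}U(z)}{(2\pi)^{d/2}w}.\tag{3}$$

**Lemma 4** *Let $z\ge\max\{2d+4,\log w\}$. If $\psi(0)=0$ and $\psi$ is $2$-Lipschitz on $[0,\infty)$, then*
$$2z\,E_z[(\psi'-\psi)(Y)]=E_z[\psi'(Y)v]+O(\log 2w).\tag{4}$$
*Furthermore,*
$$A(z)^{1-1/d}/\sqrt z\ \lesssim\ U(z)\ \lesssim\ A(z)/z.\tag{5}$$

**Proof** Apply (2) to $(e^{t/2}-1)_+$. Since $v\ge0$, $0\le H\le z$ and $Y\le e^{Y/2}$,
$$zE_ze^{Y/2}\le2E_z(W+H)+dE_ze^{Y/2}\le4z+(d+2)E_ze^{Y/2}.$$
Hence $E_zY\le E_ze^{Y/2}\le8$, and $E_zY^2\lesssim1$. Now (4) follows from (2) on extending $\psi$ by zero and writing $W+H=z+Y+H$.

Applying (2) to $\min\{e^t,1\}$ gives
$$\int_{W>z}e^{z-W}(2W+2H-d)\,dx=\int_{W\le z}(d-v)\,dx.$$
Thus $(2z-d)U(z)\le dA(z)$.

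Finally, the Sobolev inequality $\|f\|_{d/(d-1)}\lesssim\|\nabla f\|_1$, applied to $f=\min\{1,e^{z-W}\}$, gives $A(z)^{1-1/d}\lesssim U(z)E_z|\nabla W|$. By (1), $E_z|\nabla W|\lesssim\sqrt z$. ■

### A.2 Proof of Theorem 1

**The centres.** Put $R=\sqrt{\log k}$, $q_1=\lfloor(d-1)/2\rfloor$ and $q_2=\lceil(d-1)/2\rceil$. Write $\mathbb R^d=\mathbb R^{q_1}\times\mathbb R^{q_2}\times\mathbb R$. Fix $\lambda\in[1/2,\sqrt R]$ and an integer $1\le J\le R^{(d-1)/2}$.

For $r\in[R,2R]$, a *patch* consists of the points
$$a(s')=\Big(s',0,r-\frac{|s'|^2}{4r}\Big),\qquad b(t')=\Big(0,t',-r+\frac{|t'|^2}{4r}\Big),$$
where $s'\in\mathbb Z^{q_1}$, $t'\in\mathbb Z^{q_2}$ and $|s'|,|t'|\le\lambda$.

Translate the patch by $10\sqrt r\,(\kappa,0)$, for $J$ fixed vectors $\kappa\in\mathbb Z^{d-1}$ of norm $O(\sqrt R)$. This gives $n_0\lesssim J\lambda^{q_2}$ centres in a ball of radius $O(r)$.

If $n_0\le n$, repeat each centre $\lfloor n/n_0\rfloor$ or $\lceil n/n_0\rceil$ times to obtain a member of $\mathcal K_{n,d}$. It has the form of Appendix A.1 with $w_i\in[1,2]$ and $w\le2n_0\le R^{O(1)}$.

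**The gap.** To a patch attach the slab of points
$$x=\Big(\frac s2,\frac t2,\frac{|t|^2-|s|^2}{8r}+\frac\theta r\Big),\qquad |s|,|t|\le\lambda,\quad|\theta|\le1,$$
where $s,t$ are now real vectors. Its volume is $\asymp\lambda^{d-1}/r$, and different slabs are disjoint. Expanding the squares gives
$$|x-a(s')|^2=r^2+\tfrac12|s-s'|^2+O(1),\qquad |x-b(t')|^2=r^2+\tfrac12|t-t'|^2+O(1).$$
So the upper and lower halves of the patch each contribute $\asymp e^{-r^2/2}$ to $e^{-W(x)}$.

A centre in a patch displaced by a vector $y$, with $|y|\ge10\sqrt r$, has squared distance from $x$ at least
$$(r-\tfrac12)^2+(|y|-2\sqrt r)^2\ge r^2+|y|^2/2.$$
Together these centres contribute $o(e^{-r^2/2})$. Hence, on every slab,
$$|W-r^2/2|\le C_1,\qquad v\gtrsim r^2.\tag{6}$$

**The threshold.** The set $\{W\le z\}$ contains a ball of radius $\sqrt{2z}$ and lies within distance $\sqrt{2z+2\log w}$ of the centres. By (5),
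$$U(z)\asymp r^{d-2}\qquad(r^2/4\le z\le r^2).\tag{7}$$

Put $z=r^2/2-C_1-1$. By (3), $P(W(X)>z)$ equals $k^{-1/2+o(1)}$ at $r=R$ and $k^{-2+o(1)}$ at $r=2R$. By continuity we can choose $r$ so that it equals $1/k$. The excess over $z$ is then $Y_k$.

**The error.** Let $\eta=\sup_{t\ge 0}|P(Y_k>t)-e^{-t}|$. Integration by parts shows that $E[2e^{-Y_k}-1]\le2\eta$. By (6) and (7),
$$E_z[e^{-Y}v]\gtrsim J\lambda^{d-1}r^{3-d}.$$
Therefore (4), with $\psi(t)=1-e^{-t}$, yields
$$\eta\ge c'J(\lambda/R)^{d-1}-C\log(2n_0)/R^2.\tag{8}$$

**Part (ii).** Take $\lambda=\min\{\sqrt R,n/4\}$. A patch has $2+2\lfloor\lambda\rfloor\le n$ centres. Choose $J\le\sqrt R$ as large as possible subject to $n_0\le n$. Then $J\lambda\asymp n_0\asymp\min\{n,R\}$, and (8) proves the claim, because $\varepsilon_k\ge\eta$.

**Part (i).** Take $\lambda=\sqrt R$ and $J=\lfloor R^{(d-1)/2}\rfloor$. Then $n_0=2$ if $d=1$, and $n_0\lesssim(\log k)^{1/\gamma_d}$ otherwise. So $n_0\le n$ when $c$ is small, and (8) gives $\eta\ge\eta_0$ for a constant $\eta_0>0$.

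It remains to exclude the other generalized Pareto laws. Let $\tau$ be a large constant, and take $k_0$ so large that $r^2/2\ge\tau$. By (3) and (7), $P(Y_k>t)\asymp e^{-t}$ on $[0,\tau]$, with constants independent of $\tau$.

Suppose some $G$ is uniformly within $e^{-2\tau}$ of this survival function. Then $\Lambda=-\log G$ satisfies $\Lambda(t)=t+O(1)$ on $[0,\tau]$. By the mean value theorem, $\Lambda'=1+O(1/\tau)$ at a point of $[0,\tau/3]$ and at a point of $[2\tau/3,\tau]$. Since $1/\Lambda'(t)=\sigma+\xi t$ is affine, the same estimate holds throughout $[0,\tau]$.

It follows that $|G(t)-e^{-t}|=O(1/\tau)$ on $[0,\tau]$. Beyond $\tau$ both functions are $O(e^{-\tau})$. Thus $\eta=O(1/\tau)$, which is false for large $\tau$. We may take $\varepsilon_0=e^{-2\tau}$. ■

### A.3 Nearly tangent balls

This subsection is deterministic. Let $d\ge2$, let $r$ exceed a large constant, and attach to each centre a number $g_i$ with $|g_i|\le r$. Put
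$$P_i(x)=\tfrac12(|x-a_i|^2-r^2)+g_i,\qquad \nu=\sum_ie^{|g_i|/2}.$$
The differences $P_i-P_j$ are affine, and $\nu$ is at least the number of centres.

Call $(x,i)$ *active* if $P_i(x)\le1$ and $P_l(x)\ge0$ for all $l$. In that case $|x-a_i|\le r+2$, and $|x-a_l|\ge r-2$ for all $l$.

In Lemmas 5, 7 and 8, $x$ is restricted to a fixed closed cube $Q$ of diameter $r$. Let $s_i$ be the diameter of $\{x\in Q:(x,i)\text{ is active}\}$.

**Lemma 5** *For $1\le\ell\lesssim r$, the points $(x,a_i)$ given by active pairs can be covered by $O((r/\ell)^{d-1})$ balls of radius $\ell$.*

**Proof** For active pairs $(x,i)$ and $(x',j)$,
$$(x-x')\cdot(a_i-a_j)=(P_j-P_i)(x)+(P_i-P_j)(x')\ge-2.$$
For $t\in[1/3,2/3]$ put $y_t=(1-t)a_i+tx$ and $y_t'=(1-t)a_j+tx'$. Then
$$|y_t-y_t'|^2\ge\tfrac19\big(|x-x'|^2+|a_i-a_j|^2\big)-1.$$

The distance from $y_t$ to the set of centres is $tr+O(1)$, and likewise for $y'_t$. So $|y_t-y'_{t'}|\le2\ell$ implies $|t-t'|r\lesssim\ell$. This gives $|y_t-y_t'|\lesssim\ell$, and hence $|x-x'|+|a_i-a_j|\lesssim\ell$.

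Consequently, for a $C\ell$-separated family of points $(x,a_i)$, the $\ell$-neighbourhoods of the segments $\{y_t\}$ are disjoint. Each has volume $\gtrsim r\ell^{d-1}$, and all lie in a ball of radius $O(r)$. ■

The next two lemmas show that centres which are active over long distances can be replaced, locally, by a few representatives.

**Lemma 6** *Let $\ell\ge1$ and let $B\ge1$ be a constant. Consider a finite family of pairs $(I,L)$, where $L$ is an affine function on the plane and $I$ is a segment of length $\asymp\ell$ in a fixed disc of radius $O(\ell)$. Suppose that any two members satisfy $|\nabla L-\nabla L'|\lesssim\ell$ and $L\le L'+B$ on $I$.*

*Then there is a subfamily of size $O(\ell)$ in which every $(I,L)$ has a representative $(I',L')$ with $|\nabla L-\nabla L'|\lesssim1$ and $|L-L'|\lesssim1$ on $I$.*

**Proof** Split the family into $O(1)$ parts, using a grid of spacing $c\ell$ and exchanging the axes if necessary. We may then assume that all segments have slope at most one in absolute value and cross two fixed vertical lines at distance $\asymp\ell$.

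Let $\eta_1,\eta_2$ be the crossing heights of $I$, and let $-\alpha$ be the vertical derivative of $L$. For two members put $D_m=(\alpha-\alpha')(\eta_m-\eta_m')$, $m=1,2$. At the $m$th crossing point of $I$, the hypothesis gives
$$-B\le L'-L\le B+D_m.\tag{9}$$
In particular $D_m\ge-2B$.

Call two members *close* if $|\alpha-\alpha'|\le1$ and $D_1,D_2\le8B$. By (9), close members represent each other. It therefore suffices to bound the size of a maximal subfamily without close pairs.

Order this subfamily by $\alpha$, whose values are distinct and range over an interval of length $O(\ell)$. There are $O(\ell)$ consecutive gaps larger than one. Every other gap has length in $(\delta/2,\delta]$ for a dyadic $\delta\le1$, and across it some $\eta_m$ increases by more than $8B/\delta$.

Fix $\delta$ and $m$, and keep every second such gap. Between two kept gaps $\alpha$ increases by more than $\delta/2$. Since $D_m\ge-2B$, the height $\eta_m$ decreases there by at most $4B/\delta$. Each kept gap thus produces a net increase of at least $4B/\delta$. The range of $\eta_m$ is $O(\ell)$, so there are $O(\ell\delta)$ such gaps. Summing over $\delta$ and $m$ completes the proof. ■

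**Lemma 7** *Let $d=3$ and $1\le\ell\le\min\{c_0r,r^2/\nu\}$, where $c_0$ is a small constant. Consider finitely many active pairs $(x,i)$ with $s_i\ge\ell$, such that the points $(x,a_i)$ form a set of diameter at most $10\ell$.*

*Then there is a set of $O(\ell)$ indices that contains, for each of these pairs, an index $j$ with $|a_i-a_j|\lesssim1$ and $|P_j(x)|\lesssim1$.*

**Proof** At most $\nu e^{-2r/\ell}\le\nu\ell^2/r^2\le\ell$ indices have $|g_i|>4r/\ell$. They represent themselves, and we discard their pairs.

Fix a remaining pair $(x_0,i_0)$. Let $e$ be the unit vector from $x_0$ towards $a_{i_0}$, and let $\Pi$ be the plane $(y-x_0)\cdot e=11\ell$.

For each pair $(x,i)$ choose an active $(x',i)$ with $\ell/2\le|x'-x|\le r$. Since $|P_i(x')-P_i(x)|\le1$,
$$|(x-a_i)\cdot(x'-x)|\le1+|x'-x|^2/2.$$
So the cosine of the angle between these two vectors is at most $2/3$ in absolute value.

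Take the initial piece of $[x,x']$ of length $\ell/2$ and project it from $a_i$ onto $\Pi$. The piece subtends an angle $\gtrsim\ell/r$ at $a_i$. Its image $I$ is therefore a segment of length $\asymp\ell$ within $O(\ell)$ of $x_0$.

Each $y\in I$ equals $(1-\theta)x''+\theta a_i$, with $x''\in[x,x']$ and $0\le\theta\lesssim\ell/r$. For small $c_0$ we have $\theta\le1/2$. For every remaining index $l$,
$$(P_l-P_i)(y)=(1-\theta)(P_l-P_i)(x'')+\theta\big(\tfrac12|a_i-a_l|^2+g_l-g_i\big).\tag{10}$$
Here $P_l-P_i\ge-1$ on $[x,x']$, and $\theta|g_l-g_i|\lesssim1$. Thus (10) is bounded below by a constant.

Apply Lemma 6 to these segments and to the restrictions of $P_i(y)-|y|^2/2$ to $\Pi$. It gives $O(\ell)$ indices. For each pair, one of them, say $j$, satisfies $|P_j-P_i|\lesssim1$ on $I$, and the component of $a_i-a_j$ parallel to $\Pi$ is $O(1)$.

For $y\in I$,
$$(P_j-P_i)(y)=(a_i-a_j)\cdot\big(y-\tfrac12(a_i+a_j)\big)+g_j-g_i.$$
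The second factor has length $O(r)$, and its component along $e$ has size $\asymp r$. As $|g_j-g_i|\le2r$, the component of $a_i-a_j$ along $e$ is also $O(1)$.

Finally, (10) with $l=j$ and $x''=x$ gives $|(P_j-P_i)(x)|\lesssim1$. ■

A *contact* is a triple $(x,i,j)$ such that $(x,i)$ and $(x,j)$ are active and $|2x-a_i-a_j|\le1$.

**Lemma 8** *For $d=3$, the points $(a_i,a_j)\in\mathbb R^6$ given by contacts can be covered by $O(\nu^{1/3}r^{3/2})$ unit balls.*

**Proof** It suffices to bound a family of contacts whose points $(a_i,a_j)$ are $1$-separated. Since $a_j=2x-a_i+O(1)$, Lemma 5 bounds its size by $O(r^2)$. We may therefore assume $\nu\le r^{3/2}$.

By symmetry, consider only contacts with $s_i\le s_j$. An index with $s_i<1$ occurs in $O(1)$ of them, and the resulting total $O(\nu)$ is acceptable.

Put $\ell_*=\min\{c_0r,r^2/\nu\}$. The *level* of a remaining contact is the largest power of two $\ell\le\min\{s_i,\ell_*\}$. Fix a level $\ell$.

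*Step 1: local graphs.* Sort the contacts by the grid box of side $\ell$ that contains $(x,a_i)$. By Lemma 5, $O(r^2/\ell^2)$ boxes occur. In each box, apply Lemma 7 to the pairs $(x,j)$ and replace $j$ by its representative. The contacts in a box then form a bipartite multigraph with $O(\ell)$ right vertices.

We can arrange that the number of left vertices, summed over all boxes, is $O(\nu)$:

- If $2\ell\le\ell_*$, then $s_i<2\ell$, so each $i$ occurs in $O(1)$ boxes.
- If $2\ell>\ell_*=c_0r$, there are only $O(1)$ boxes.
- If $2\ell>\ell_*=r^2/\nu$, apply Lemma 7 on the left as well. This leaves $O(r^2/\ell)=O(\nu)$ left vertices.

Every centre has been replaced by one at distance $O(1)$. So, within each graph, a unit ball in $\mathbb R^6$ contains $O(1)$ edges. We discard multiple edges at the cost of a constant factor.

Each edge still has a point $x$ at which $P_i(x)$, $P_j(x)$ and $|2x-a_i-a_j|$ are $O(1)$. The parallelogram identity gives
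$$|a_i-a_j|^2=4r^2-4g_i-4g_j+O(1).\tag{11}$$

*Step 2: common neighbours.* By (11), the neighbours of a vertex lie at distance $2r+O(1)$ from it. A line meets such a shell in at most two intervals of length $O(\sqrt r)$. As each unit ball contains $O(1)$ neighbours,
$$\text{a vertex has }O(\sqrt r)\text{ neighbours within distance }O(1)\text{ of any line.}\tag{12}$$

Call three points *flat* if one lies within distance one of a line through the other two. By (12), a left vertex of degree $\Delta$ has $O(\Delta^2\sqrt r)$ flat ordered triples of neighbours. If $\Delta\ge C\sqrt r$, at least $\Delta^3/2$ triples are not flat.

Suppose that $i$ and $i'$ are both adjacent to all members of a triple that is not flat. For any two members $j,j'$, the alternating sum of four instances of (11) gives
$$(a_i-a_{i'})\cdot(a_j-a_{j'})=O(1).$$
All heights of the triangle exceed one, so its inradius exceeds $1/3$. Hence the projection of $a_i-a_{i'}$ onto its plane is $O(1)$. The common neighbours thus lie within $O(1)$ of a line, and by (12) there are $O(\sqrt r)$ of them.

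*Step 3: counting.* In one box, Step 2 shows that the left degrees $\Delta\ge C\sqrt r$ satisfy $\sum\Delta^3\lesssim\ell^3\sqrt r$. Over all boxes the sum is $O(\ell r^{5/2})$. By Hölder's inequality, these vertices carry $O(\nu^{2/3}\ell^{1/3}r^{5/6})$ edges.

Every other left vertex has degree $O(\min\{\ell,\sqrt r\})=O(\ell^{2/3}r^{1/6})$. The number of contacts of level $\ell$ is therefore
$$O\big(\nu^{2/3}\ell^{1/3}r^{5/6}+\nu\ell^{2/3}r^{1/6}\big).$$
Summed over dyadic $\ell\le r^2/\nu$, both terms give $O(\nu^{1/3}r^{3/2})$. ■

We now drop the restriction to $Q$. For $i<j$ define the disjoint sets
$$R_{ij}=\{x:\ P_i(x),P_j(x)\in[0,1],\ \ P_l(x)>1\text{ for }l\ne i,j\},$$
and put $T=\sum_{i<j}|a_i-a_j|^2|R_{ij}|$. Let $m(r)$ be the largest number of centres with mutual distances at least $r$.

**Proposition 9** $\ T\lesssim m(r)^{1-1/d}\,r^d\,\omega_d(\nu,r)$.

**Proof** Suppose $a_i\ne a_j$. On $R_{ij}$, the coordinate along $a_i-a_j$ lies in an interval of length $2/|a_i-a_j|$. Given that coordinate, the orthogonal part $y$ of $x-a_i$ has $|y|\le r+2$, and $|y|^2/2$ lies in an interval of length one. Hence
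$$|a_i-a_j|^2|R_{ij}|\lesssim|a_i-a_j|\,r^{\max\{d-3,0\}}.\tag{13}$$

*The plane.* By (13), it suffices to show that the number of nonempty $R_{ij}$ with $a_i\ne a_j$ is $O(\nu)$. Take $x\in R_{ij}$, labelled so that $P_i(x)\le P_j(x)$. Consider the disjoint convex cells $C_j=\bigcap_{l\ne j}\{P_j<P_l\}$.

If $C_j$ is empty, Helly's theorem gives at most three of these sets with empty intersection. Fix such a choice for each $j$. The set with $l=i$ must be among them, because $x$ lies in all the others. This allows at most three indices $i$ for each $j$.

Otherwise, join $x$ to a point of $C_j$. Along this segment $P_j<P_l$ for $l\ne i,j$, and somewhere $P_i=P_j$. So $C_i$ and $C_j$ share an edge. The adjacency graph of the cells is planar, which proves the claim.

*Localization for $d\ge3$.* Cover the sets $R_{ij}$ by $O(m(r))$ grid cubes $Q$ of diameter $r$. For each $Q$ keep only the centres within distance $r+2$ of it, and let $\nu_Q$ be their contribution to $\nu$. Then $\sum_Q\nu_Q\lesssim\nu$. Cubes without centres can be ignored.

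For $x\in Q\cap R_{ij}$ put $u_1=x-a_i$ and $u_2=x-a_j$. The *scale* of $(x,i,j)$ is the least $\rho\in\{1,2,4,\dots\}$ such that
$$\min\{|u_1-u_2|,|u_1+u_2|\}\le\rho.$$
Thus $\rho\lesssim r$. Using a grid, sort the triples of scale $\rho$ into classes within which each of $x,a_i,a_j$ varies by at most $\rho/100$. The centre $a_j$ is within $\rho$ of either $a_i$ or $2x-a_i$. By Lemma 5 there are therefore $O((r/\rho)^{d-1})$ classes.

*The points $x$ of one class occupy volume $O(\rho^{d-3}/r)$.* Take $u_1,u_2$ from one fixed member. For any two members $(x,i,j)$ and $(x',i',j')$, put $h=x'-x$. Expand the inequalities $P_i(x')-P_i(x)\ge-1$ and $P_{i'}(x)-P_{i'}(x')\ge-1$, and do the same for $j,j'$. This gives
$$|u_1\cdot h|,\ |u_2\cdot h|\le1+0.03\rho|h|.\tag{14}$$
If $\rho<32$, the points have diameter $O(1)$ and lie in a slab of width $O(1/r)$, as required.

Let $\rho\ge32$. The vectors $u_1\pm u_2$ have inner product at most $8r$ in absolute value. One has length at least $r$, and the other at least $\rho/2$. Their angle therefore lies in $[\pi/3,2\pi/3]$.

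For $h$ in their span, (14) gives $\rho|h|/4\le2+0.06\rho|h|$. Hence $|h|\le11/\rho$, and then $|u_1\cdot h|\le2$. Every section parallel to this span thus has area $O(1/(\rho r))$. Integrating over the other $d-2$ coordinates proves the claim.

*Triples with $|u_1-u_2|\le\rho$.* Here $|a_i-a_j|\le\rho$. By the last two steps, their contribution to $T$ from $Q$ is $O(r^{d-2})$. By (13), it is also $O(\nu_Q^2\rho r^{d-3})$. Summing the smaller bound over scales gives $O(r^{d-2}\log2\nu_Q)$.

*Triples with $|u_1+u_2|\le\rho$.* If these meet $K_\rho$ classes, they contribute $O(r\rho^{d-3}K_\rho)$. The point $x$ is within $\rho$ of the midpoint of $a_i$ and $a_j$, so
$$K_\rho\lesssim\min\{\nu_Q^2,(r/\rho)^{d-1}\}.$$
For $d\ge4$, the resulting bounds decay geometrically on both sides of $\rho=r\nu_Q^{-2/(d-1)}$. Their sum is $O(r^{d-2}\nu_Q^{4/(d-1)})$.

For $d=3$, divide lengths by $\rho$ and the numbers $g_i$ by $\rho^2$. The triples become contacts at radius $r/\rho$. The bound on the $g_i$ is preserved, and $\nu_Q$ does not increase. Lemma 8 gives
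$$K_\rho\lesssim\nu_Q^{1/3}(r/\rho)^{3/2},$$
a bound that is trivial when $r/\rho$ is bounded. The sum over scales is $O(\nu_Q^{1/3}r^{5/2})$.

*Summation over cubes.* In all cases $Q$ contributes $O(r^d\omega_d(\nu_Q,r))$. The exponent $\beta$ of the first argument of $\omega_d$ is at least $1/d$. By Hölder's inequality,
$$\sum_Q\nu_Q^\beta\le\nu^{\beta-1/d}\sum_Q\nu_Q^{1/d}\lesssim m(r)^{1-1/d}\nu^\beta .\qquad■$$

### A.4 Proof of Theorem 2

Take $w_i=1$ in Appendix A.1, so that $w=n$. Let $z=r^2/2$ be large and suppose $n\le r^d$.

**Randomization.** Let the $g_i$ be the logarithms of independent standard exponential variables. Define $P_i$, $R_{ij}$, $T$ and $\nu$ as in Appendix A.3.

Fix $x$ with $z<W(x)\le z+1$, and put $\mu_i=\pi_i(x)e^{z-W(x)}$. Then $P_i(x)>t$ has probability $\exp(-\mu_ie^t)$. Also $\mu_i\ge\pi_i(x)/e$ and $\sum_i\mu_i\le1$. Thus
$$P(x\in R_{ij})=(e^{-\mu_i}-e^{-e\mu_i})(e^{-\mu_j}-e^{-e\mu_j})\prod_{l\ne i,j}e^{-e\mu_l}\gtrsim\pi_i(x)\pi_j(x).$$
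It follows that
$$\int_{z<W\le z+1}v\,dx\lesssim ET.$$

We have $P(|g_i|>t)\le2e^{-t}$. Hence $Ee^{2|g_i|/3}<\infty$, and $E\nu^\beta\lesssim n^\beta$ for $0<\beta\le4/3$. This covers every exponent occurring in $\omega_d$.

Let $g_*=\max_i|g_i|$. When $g_*\le r$, Proposition 9 applies. Otherwise, each $R_{ij}$ lies within $2g_*$ of both $a_i$ and $a_j$, so $T\lesssim ng_*^{d+2}$. This event contributes $O(n^2r^{d+2}e^{-r})=O(1)$ to $ET$. Therefore
$$\int_{z<W\le z+1}v\,dx\lesssim m(r)^{1-1/d}r^d\omega_d(n,r).\tag{15}$$

**The posterior variance in the tail.** Apply (15) at the levels $z+j$, $j\ge0$, and sum with weights $e^{-j}$. Both $m(r)$ and $\omega_d(n,r)$ are nonincreasing in $r$, so
$$U(z)E_zv\lesssim m(r)^{1-1/d}r^d\omega_d(n,r).$$
The set $\{W\le z\}$ contains the ball of radius $r$ about every centre. Hence $A(z)\gtrsim m(r)r^d$, and (5) gives
$$U(z)\gtrsim m(r)^{1-1/d}r^{d-2}.\tag{16}$$
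Dividing, we obtain
$$E_zv\lesssim z\,\omega_d(n,r).\tag{17}$$

**The threshold.** The hypothesis $\omega\le1$ implies $n\le(\log k)^{d/2}$. By (3) and (16),
$$P\big(W(X)>\tfrac12\log k\big)\gtrsim k^{-1/2}/n,$$
so this probability exceeds $1/k$ for large $k$. The level $z$ that corresponds to $c_k$ thus has $r\ge\sqrt{\log k}$.

At this level (17) applies, and $\log(2n)/z\lesssim\omega$. By (4),
$$\big|E[(\psi'-\psi)(Y_k)]\big|\lesssim\omega\tag{18}$$
for every $2$-Lipschitz $\psi$ with $\psi(0)=0$.

**The excess distribution.** Taking $\psi(t)=t$ gives $|d_k-1|\lesssim\omega$. For a Borel set $B\subset[0,\infty)$, put $b=\int_Be^{-s}ds$ and
$$\psi(t)=-e^t\int_t^\infty(\mathbb I_B(s)-b)e^{-s}ds.$$
Then $\psi(0)=0$, $|\psi|\le1$ and $\psi'-\psi=\mathbb I_B-b$ almost everywhere. So (18) gives $\varepsilon_k(p)\lesssim\omega$.

**The features.** The number of exceedances of $c_k$ is binomial with parameters $k$ and $1/k$. Its law is within $1/k$ of Poisson$(1)$ in total variation. Given this number, the excesses are independent copies of $Y_k$, and
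$$d_{\rm TV}\big(Y_k/d_k,\mathrm{Exp}(1)\big)\lesssim\varepsilon_k(p)+|d_k-1|.$$
The expected number of exceedances is one. The set of normalized excesses can therefore be coupled with a Poisson process of intensity $e^{-t}dt$ on $(0,\infty)$, so that the two differ with probability $O(\omega+1/k)=O(\omega)$.

For every $u\ge0$, the three normalized features are functions of this set. Applied to the Poisson process, the same functions have the limit law of Section 2.2. ■
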